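\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wald}{\mathrm{Wald}}
\newcommand{\LATE}{\mathrm{LATE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gbar}{\overline{\mathcal{G}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{\textbf{Why Is Representativeness Targeting Efficient?
A Short Proof of the Local Minimax Theorem for Overidentified IV}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chow and Kasahara (2026) show that their Representativeness Targeting (RT)
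estimator, a weighted average of instrument-specific Wald estimates, attains the
local asymptotic minimax bound for its target in the LATE model. Their proof
calls on local asymptotic normality, the H\'ajek--Le Cam minimax theorem, and Le
Cam's first and third lemmas. We prove the full result without these tools and
without the van Trees or Cram\'er--Rao inequality. The lower bound is the
Cauchy--Schwarz inequality applied to a finite sum from which the estimator
cancels. Attainment is one comparison of characteristic functions. Both rest on
the same two-line calculation of a Hellinger affinity. The proof needs only
second moments, uses smoothness only at the true law, and gives an explicit
lower bound on every local ball.
\end{abstract}

\noindent\textbf{Keywords:} Overidentified IV, LATE, local asymptotic minimax,
Hellinger affinity

\section{Introduction}

An analyst who has $L$ binary instruments and heterogeneous treatment effects
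faces $L$ different Wald estimands and must decide how to average them.
\citet{CK}, henceforth CK, show that a GMM weighting matrix makes this decision
implicitly. They propose to make it explicitly: declare weights $\omega(P)$,
which may depend on the population law $P$, and estimate the resulting average
by its sample analogue. Their main theorem on this estimator (CK,
Proposition~14) says that no estimator has smaller local asymptotic minimax
(LAM) risk for the declared target. Their decompositions of the estimands are
short algebra, but the proof of this theorem draws on much of Le Cam's theory.

This paper asks two questions. What does it take to prove that no estimator
beats the bound? What does it take to prove that the RT estimator meets it? The
common input to both answers is that two sequences of laws with scores $h$ and
$g$ have $n$-sample Hellinger affinity tending to $\exp(-\norm{h-g}^2/8)$.

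The first answer is an identity. Let $u_0,\dots,u_m$ be the square roots of the
densities of finitely many laws, let $b_0,\dots,b_m$ be the values of the target
at those laws, and put $u_{-1}=u_{m+1}=0$. For any estimator $S$, at every
sample point,
\begin{equation}\label{eq:identity}
\sum_{k=0}^{m}(S-b_k)\,u_k\,(u_{k+1}-u_{k-1})
=\sum_{k=0}^{m-1}(b_{k+1}-b_k)\,u_ku_{k+1}.
\end{equation}
The right side does not involve $S$, and the integral of the left side is
controlled by the largest risk of $S$. Equally spaced local alternatives then
give the sharp LAM constant.

The second answer is a substitution. A local alternative with bounded score $h$
can be replaced by the law $(1+h/\sqrt n)\,dP_0$ at a cost that vanishes in
total variation, even for the whole sample. Under the substitute, the
characteristic function of a sample average is an explicit $n$th power, and
Cauchy--Schwarz disposes of the linearization error. No log-likelihood is
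expanded, and contiguity needs no separate argument.

Our lower bound belongs to a literature on elementary replacements for the
minimax theorem of \citet{Hajek} and \citet{LeCam72}. The standard replacement
is the van Trees inequality \citep{GillLevit,GassiatStoltz}. That route chooses
a smooth prior, differentiates under the integral sign along an entire path,
integrates by parts, and passes to the limit in the Fisher information. Since
CK's target is differentiable only at the true law, it must also be approximated
by a smoother one, as in \citet{TK}. The latter paper obtains the sharp constant
from Hellinger distances as well, using mixtures over a prior and its shift. The
older method of \citet{HodgesLehmann} has no prior, but it differentiates the
bias of the estimator along a path and needs the information throughout that
path. \citet{Low} instead iterates a chi-square inequality, which requires
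chi-square distances that quadratic mean differentiability does not control. The
proof below contains none of these steps.

A second strand supplies the ingredients. The differences $u_{k+1}-u_{k-1}$
in~\eqref{eq:identity} come from the test function of \citet{WW}, with exponent
$1/2$ and a uniform distribution on a finite grid, and Lemma~\ref{lem:chain}
should be regarded as a case of their method. Two-point Hellinger versions of
the information inequality are in \citet{SW}. The affinity limit is classical
\citep{LeCam86}, as are the link between Hellinger distance and contiguity
\citep{OvZ} and the use of bounded linear tilts \citep{Rieder}. The conclusion
of Lemma~\ref{lem:limit} is the familiar consequence of Le Cam's third lemma
\citep[Chapters 6 and 25]{vdV}. The theorem itself is CK's. Our contribution is
the short, complete proof that these ingredients give when combined.

Section~2 describes the model. Section~3 states the theorem and the lemmas behind
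it, and Section~4 concludes. Appendix~A compares the hypotheses with those of
CK, and Appendix~B contains every proof.

\section{Framework}

\subsection{Setup and compliance types}

An observation is $O=(Y,D,Z)$, with real outcome $Y$, binary treatment $D$, and
instruments $Z\in\{0,1\}^L$. Behind it lie potential outcomes $Y(0),Y(1)$ and a
random compliance type $T:\{0,1\}^L\to\{0,1\}$.

\begin{assumption}[LATE model]\label{ass:late}
$(Y(0),Y(1),T)$ is independent of $Z$; $T$ is nondecreasing in each coordinate;
$D=T(Z)$ and $Y=Y(D)$; $\Var(Z)$ is positive definite; and
$\gamma_\ell\equiv\Cov(D,Z_\ell)>0$ for every $\ell$.
\end{assumption}

\begin{assumption}[Sampling]\label{ass:sampling}
$O_1,\dots,O_n$ are i.i.d., $\E[Y(d)^2]<\infty$ for $d=0,1$, and the laws of
$Y(d)$ given $T=t$ have densities $f_{t,d}$ with respect to a common
$\sigma$-finite measure.
\end{assumption}

Write $\mu_z=\Pr(Z=z)$ and $\theta_t=\Pr(T=t)$; only cells and types of positive
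probability are considered. We identify a law with its observed marginal. The
true law is $P_0$, with expectation $\E_0$, and the empirical law is $\hat P_n$.
The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L^2(P_0)$, whose
mean-zero subspace is $L^2_0$. Densities are taken with respect to any
$\sigma$-finite measure dominating the countably many laws under discussion, and
$\norm{\cdot}_2$ is the $L^2$ norm for that measure.

\subsection{The Wald, GMM, and RT estimands}

Let $\Wald_\ell(P)=\Cov_P(Y,Z_\ell)/\gamma_\ell(P)$. Given a map $\omega$ from
laws to the simplex in $\mathbb R^L$, the RT target and estimator are
\[
\beta(P)=\sum_{\ell=1}^L\omega_\ell(P)\,\Wald_\ell(P),
\qquad \hat\beta=\beta(\hat P_n).
\]
Any convention may be used on the event that a sample denominator is zero. The
following proposition explains what the target means. It condenses CK's
Propositions~1, 3, 4, and~13, and the efficiency proof does not use it; for
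part~(b) see also \citet{Andrews} and \citet{GSS}.

\begin{proposition}[Decompositions]\label{prop:decomp}
Let Assumptions~\ref{ass:late} and~\ref{ass:sampling} hold, and put
$\LATE_t=\E[Y(1)-Y(0)\mid T=t]$.
\begin{enumerate}
\item[(a)] $\Wald_\ell=\sum_t\alpha_{\ell,t}\LATE_t$, where the weights
$\alpha_{\ell,t}=\theta_t\Cov(t(Z),Z_\ell)/\gamma_\ell$ sum to one. Suppose that
$\E[f(Z_{-\ell})\mid Z_\ell=1]\ge\E[f(Z_{-\ell})\mid Z_\ell=0]$ for all $\ell$
and all nondecreasing $f$. Then every $\alpha_{\ell,t}\ge0$, so $\beta$ is a
convex combination of the $\LATE_t$.
\item[(b)] For a positive definite matrix $W$, the GMM estimand based on the
moments $\Cov(Y-bD,Z_\ell)$ is $\beta_W=\sum_\ell\lambda_\ell\Wald_\ell$, where
the shares $\lambda_\ell=\gamma_\ell[W\gamma]_\ell/\gamma'W\gamma$ sum to one. If
the sample weighting matrix is consistent for $W$, the GMM estimator
$\hat\beta_W$ obeys the sample version of this formula with probability tending
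to one and is consistent for $\beta_W$.
\end{enumerate}
\end{proposition}

\subsection{Local alternatives}

The tangent set $\G$ is the linear space of functions
\begin{equation}\label{eq:tangent}
h(O)=\E_0\bigl[a^Z(Z)+a^\Theta(T)+a^F_{T,D}(Y)\bigm|O\bigr],
\end{equation}
where $a^Z$, $a^\Theta$, and $a^F_{t,d}$ are bounded and have mean zero under
$\mu$, $\theta$, and $f_{t,d}$ respectively. The three terms are the scores of
the three kinds of perturbation that CK allow. The LATE tangent space is the
closure $\Gbar$.

\begin{definition}\label{def:local}
A sequence of laws $P_n$ \emph{has score} $h\in L^2_0$ if
\begin{equation}\label{eq:qmd}
\bigl\lVert\sqrt n\,(\sqrt{p_n}-\sqrt{p_0})-\tfrac12h\sqrt{p_0}\bigr\rVert_2\to0.
\end{equation}
It is a \emph{local alternative} if, in addition, each $P_n$ lies in the LATE
model and $\limsup_n\E_{P_n}Y^2<\infty$. A \emph{local family} specifies, for
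each finite-dimensional subspace $I\subset\G$ and each $h\in I$, a local
alternative $P_{n,h}$ with score $h$. The family is a \emph{chart} if
$P_{n,h_n}$ is a local alternative with score $h$ whenever $h_n\to h$ in $I$.
\end{definition}

CK work with the family obtained by tilting $\mu$, $\theta$, and the $f_{t,d}$
exponentially. The only purpose of the next lemma is to confirm that our
statement covers it.

\begin{lemma}[Exponential tilts]\label{lem:chart}
Under Assumptions~\ref{ass:late} and~\ref{ass:sampling}, the exponentially
tilted laws form a chart.
\end{lemma}

Fix a local family. The weight map is \emph{pathwise differentiable}, with
representers $\Xi_\ell\in L^2_0$, if
\begin{equation}\label{eq:omega-diff}
\sqrt n\,\{\omega_\ell(P_n)-\omega_\ell(P_0)\}\to\ip{\Xi_\ell}{h}
\qquad(\ell=1,\dots,L)
\end{equation}
for each sequence $P_n=P_{n,h}$. It is \emph{Hadamard differentiable} along a
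chart if~\eqref{eq:omega-diff} also holds for $P_n=P_{n,h_n}$ whenever
$h_n\to h$ in $I$.

\section{Efficiency of Representativeness Targeting}

\subsection{LAM bound and plug-in attainment}

Put $\varepsilon_\ell=Y-\E_0Y-\Wald_\ell(P_0)(D-\E_0D)$ and
$\zeta_\ell=Z_\ell-\E_0Z_\ell$, and define
\begin{equation}\label{eq:phi}
\phi_\ell=\frac{\varepsilon_\ell\zeta_\ell}{\gamma_\ell(P_0)},\qquad
\phi=\sum_\ell\omega_\ell(P_0)\,\phi_\ell+\sum_\ell\Wald_\ell(P_0)\,\Xi_\ell,
\qquad V=\norm{\phi}^2 .
\end{equation}
The functions $\varepsilon_\ell$, $\zeta_\ell$, $\phi_\ell$, and $\phi$ all lie
in $L^2_0$. For an estimator $\tilde\beta_n$, write
\[
R_n(\tilde\beta_n,h)=n\,\E_{P_{n,h}}\bigl[\{\tilde\beta_n-\beta(P_{n,h})\}^2\bigr].
\]
Let $I_C=\{h\in I:\norm h\le C\}$, and let $\Pi_I$ be the orthogonal projection
onto $I$. Throughout, $I$ ranges over the finite-dimensional subspaces of $\G$.

\begin{proposition}[RT attainment; CK, Proposition 14]\label{prop:main}
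Let Assumptions~\ref{ass:late} and~\ref{ass:sampling} hold, and fix any local
family along which $\omega$ is pathwise differentiable.
\begin{enumerate}
\item[(i)] \emph{Lower bound.} For every estimator sequence, every $I$, and
every $C>0$,
\begin{equation}\label{eq:finiteC}
\liminf_{n\to\infty}\ \sup_{h\in I_C}R_n(\tilde\beta_n,h)
\ \ge\ \Bigl(\frac{C}{C+1}\Bigr)^{2}\norm{\Pi_I\phi}^2 .
\end{equation}
If $\phi\in\Gbar$, then $\phi$ is the efficient influence function and
\begin{equation}\label{eq:lam}
\sup_I\ \lim_{C\to\infty}\ \liminf_{n\to\infty}\ \sup_{h\in I_C}
R_n(\tilde\beta_n,h)\ \ge\ V .
\end{equation}
\item[(ii)] \emph{Attainment.} Suppose that
\begin{equation}\label{eq:vonmises}
\omega_\ell(\hat P_n)-\omega_\ell(P_0)
=\frac1n\sum_{i=1}^n\Xi_\ell(O_i)+o_{P_0}(n^{-1/2})
\qquad(\ell=1,\dots,L).
\end{equation}
Then, under every local alternative $P_n$ whose score $h$
satisfies~\eqref{eq:omega-diff}, and in particular under every $P_{n,h}$,
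\begin{equation}\label{eq:normal}
\sqrt n\,\{\hat\beta-\beta(P_n)\}\Rightarrow N(0,V).
\end{equation}
If the family is a chart, $\omega$ is Hadamard differentiable along it, and the
losses are uniformly integrable (Assumption~\ref{ass:ui}), then
$\sup_{h\in I_C}|R_n(\hat\beta,h)-V|\to0$ for all $I$ and $C$. Hence $\hat\beta$
gives equality in~\eqref{eq:lam}.
\end{enumerate}
\end{proposition}

This contains both parts of CK's statement. Their $(2+\delta)$-moment conditions
on the outcomes and on $\phi$ have been dropped, and~\eqref{eq:finiteC} has been
added. The factor $C/(C+1)$ is the one that the Cram\'er--Rao method gives for a
bounded normal mean; we do not claim that it is optimal.

\subsection{The ingredients of the proof}

The first lemma is the delta method for the Wald ratio. One exact formula
linearizes the target and the estimator together.

\begin{lemma}[Linearization]\label{lem:linear}
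Let Assumptions~\ref{ass:late} and~\ref{ass:sampling} hold, and let $\omega$ take
values in $\mathbb R^L$.
\begin{enumerate}
\item[(a)] If $P_n$ is a local alternative with score $h$
and~\eqref{eq:omega-diff} holds, then
$\sqrt n\{\beta(P_n)-\beta(P_0)\}\to\ip\phi h$.
\item[(b)] If~\eqref{eq:vonmises} holds, then
$\sqrt n\{\hat\beta-\beta(P_0)\}=n^{-1/2}\sum_i\phi(O_i)+o_{P_0}(1)$.
\end{enumerate}
\end{lemma}

The remaining three lemmas replace the asymptotic theory that CK cite. None of
them refers to instruments.

\begin{lemma}[Affinities]\label{lem:affinity}
Let $P_n$ and $Q_n$ have scores $h$ and $g$, and let $u_n$ and $v_n$ be the root
densities of the product laws $P_n^n$ and $Q_n^n$. Then
\[
\int u_nv_n\to e^{-\norm{h-g}^2/8},
\qquad \lim_n\norm{u_n-v_n}_2\le\tfrac12\norm{h-g}.
\]
\end{lemma}

\begin{lemma}[Chain inequality]\label{lem:chain}
Let $Q_0,\dots,Q_m$, $m\ge1$, be laws with root densities $u_0,\dots,u_m$. If a
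statistic $S$ and numbers $b_0,\dots,b_m$ and $r\ge0$ satisfy
$\E_{Q_k}(S-b_k)^2\le r^2$ for every $k$, then
\[
\sum_{k=0}^{m-1}(b_{k+1}-b_k)\int u_ku_{k+1}
\ \le\ r\Bigl(2+\sum_{k=1}^{m-1}\norm{u_{k+1}-u_{k-1}}_2\Bigr).
\]
\end{lemma}

On a fine grid from $-Ch$ to $Ch$, with $\norm h=1$, the left side approaches
the total movement $2C\ip\phi h$ of the rescaled target. In the limit the
bracket is at most $2+2C$: the length of the grid plus one for each endpoint.
The ratio of the two is the source of~\eqref{eq:finiteC}.

\begin{lemma}[Local limit]\label{lem:limit}
Let $\psi\in L^2_0$, and let $X_n$ be statistics with
$X_n=n^{-1/2}\sum_i\psi(O_i)+o_{P_0}(1)$. If $P_n$ has score $h$, then
$X_n\Rightarrow N(\ip\psi h,\norm\psi^2)$ under $P_n^n$.
\end{lemma}

By Lemmas~\ref{lem:linear} and~\ref{lem:limit}, a local alternative shifts the
RT estimator and its target by the same amount, which is why the limit
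in~\eqref{eq:normal} is free of $h$.

\subsection{Regularity of GMM for the RT target}

The same two lemmas yield CK's classification of weighting matrices. Call an
estimator $\tilde\beta_n$ \emph{regular} for $\beta$ if
$\sqrt n\{\tilde\beta_n-\beta(P_{n,h})\}$ converges under $P_{n,h}^n$ to a law
that is the same for all $h\in\G$.

\begin{corollary}[CK, Proposition 17]\label{cor:gmm}
In the setting of Proposition~\ref{prop:main}, let $W(\hat P_n)$ be consistent
for a positive definite $W(P_0)$. Suppose that the shares $\lambda_\ell$ have an
expansion of the form~\eqref{eq:vonmises} with representers
$\Xi^W_\ell\in L^2_0$. Define $\phi^W$ by~\eqref{eq:phi} with $(\lambda,\Xi^W)$
in place of $(\omega,\Xi)$. Then $\hat\beta_W$ is regular for $\beta$ if and only
if $\beta_W(P_0)=\beta(P_0)$ and $\phi^W-\phi$ is orthogonal to $\Gbar$.
\end{corollary}

\section{Conclusion}

Why is RT efficient? Neighboring local alternatives overlap so heavily that no
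estimator can follow the target along a long chain of them with limiting risk
below $V$, and identity~\eqref{eq:identity} turns that overlap into the bound.
The RT estimator follows the target with limiting risk exactly $V$. Beyond basic
facts on $L^2$ spaces and convergence of random variables, the only theorem the
argument imports is L\'evy's continuity theorem. Like CK's statement, the lower
bound concerns squared-error loss; it does not replace the H\'ajek--Le Cam
theorem for general losses.

\begin{thebibliography}{99}

\bibitem[Andrews(2019)]{Andrews}
Andrews, I. (2019): ``On the structure of IV estimands,''
\emph{Journal of Econometrics}, 211, 294--307.

\bibitem[Chow and Kasahara(2026)]{CK}
Chow, C.~P., and H.~Kasahara (2026): ``When is GMM actually LATE? Weighting
matrices and causal interpretation in overidentified IV,'' arXiv:2604.07131,
version of August 12, 2026.

\bibitem[Gassiat and Stoltz(2024)]{GassiatStoltz}
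Gassiat, E., and G.~Stoltz (2024): ``The van Trees inequality in the spirit of
H\'ajek and Le Cam,'' arXiv:2402.06431.

\bibitem[Gill and Levit(1995)]{GillLevit}
Gill, R.~D., and B.~Y. Levit (1995): ``Applications of the van Trees inequality:
A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1, 59--79.

\bibitem[Goldsmith-Pinkham et al.(2020)]{GSS}
Goldsmith-Pinkham, P., I.~Sorkin, and H.~Swift (2020): ``Bartik instruments:
What, when, why, and how,'' \emph{American Economic Review}, 110, 2586--2624.

\bibitem[H\'ajek(1972)]{Hajek}
H\'ajek, J. (1972): ``Local asymptotic minimax and admissibility in
estimation,'' \emph{Proceedings of the Sixth Berkeley Symposium}, 1, 175--194.

\bibitem[Hodges and Lehmann(1951)]{HodgesLehmann}
Hodges, J.~L., and E.~L. Lehmann (1951): ``Some applications of the
Cram\'er--Rao inequality,'' \emph{Proceedings of the Second Berkeley Symposium},
13--22.

\bibitem[Le Cam(1972)]{LeCam72}
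Le Cam, L. (1972): ``Limits of experiments,'' \emph{Proceedings of the Sixth
Berkeley Symposium}, 1, 245--261.

\bibitem[Le Cam(1986)]{LeCam86}
Le Cam, L. (1986): \emph{Asymptotic Methods in Statistical Decision Theory},
Springer.

\bibitem[Low(2010)]{Low}
Low, M.~G. (2010): ``Chi-square lower bounds,'' \emph{IMS Collections}, 6,
22--31.

\bibitem[Oosterhoff and van Zwet(1979)]{OvZ}
Oosterhoff, J., and W.~R. van Zwet (1979): ``A note on contiguity and Hellinger
distance,'' in \emph{Contributions to Statistics}, Reidel, 157--166.

\bibitem[Rieder(1994)]{Rieder}
Rieder, H. (1994): \emph{Robust Asymptotic Statistics}, Springer.

\bibitem[Simons and Woodroofe(1983)]{SW}
Simons, G., and M.~Woodroofe (1983): ``The Cram\'er--Rao inequality holds almost
everywhere,'' in \emph{Recent Advances in Statistics}, Academic Press, 69--93.

\bibitem[Takatsu and Kuchibhotla(2024)]{TK}
Takatsu, K., and A.~K. Kuchibhotla (2024): ``Generalized van Trees inequality:
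Local minimax bounds for non-smooth functionals and irregular statistical
models,'' arXiv:2405.06437.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998): \emph{Asymptotic Statistics}, Cambridge University
Press.

\bibitem[Weiss and Weinstein(1985)]{WW}
Weiss, A.~J., and E.~Weinstein (1985): ``A lower bound on the mean-square error
in random parameter estimation,'' \emph{IEEE Transactions on Information
Theory}, 31, 680--682.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{assumption}{section}

\section{Additional Assumptions and Regularity Conditions}

The last claim of Proposition~\ref{prop:main} uses the same integrability
condition as CK.

\begin{assumption}[Uniform integrability]\label{ass:ui}
Let $U_{n,h}=n\{\hat\beta-\beta(P_{n,h})\}^2$. For all $I$ and $C$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{h\in I_C}
\E_{P_{n,h}}\bigl[U_{n,h}\ind\{U_{n,h}>M\}\bigr]=0 .
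\]
\end{assumption}

\emph{The moment bound in Definition~\ref{def:local}.} CK need no separate bound
on $\E_{P_n}Y^2$, because the alternatives they construct have bounded
likelihood ratios. Some restriction is unavoidable once arbitrary sequences with
a score are admitted. Let $P_n$ add $n^2$ to $Y(1)$ with probability $n^{-2}$,
independently of everything else. This sequence stays in the LATE model and has
score zero, since $\norm{\sqrt{p_n}-\sqrt{p_0}}_2^2\le2n^{-2}$. It raises every
Wald estimand by one, so~\eqref{eq:normal} fails for constant weights.

No generality is lost through the bound. The proofs use it only to obtain the
conclusion of Lemma~\ref{lem:linear}(a), so they apply to every sequence with a
score for which that conclusion holds. Given~\eqref{eq:vonmises},
Lemmas~\ref{lem:linear}(b) and~\ref{lem:limit} show that this conclusion is also
necessary for~\eqref{eq:normal}.

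\emph{Tangent compatibility.} The hypothesis $\phi\in\Gbar$ is CK's. Their
sufficient condition for it can be checked by linear algebra. Together with the
constants, the mean-zero cell scores
\[
\ind\{Z=z\}-\mu_z,\quad \ind\{Z=z\}(D-\E_0[D\mid Z]),\quad
\ind\{Z=z\}(Y-\E_0[Y\mid Z])
\]
span the functions that are affine in $(D,Y)$ within each cell. Each $\phi_\ell$
is such a function and has mean zero, so it lies in $\Gbar$ whenever the cell
scores do. Suppose also that $\omega$ is a $C^1$ function of the cell masses,
the cell means of $D$ and $Y$, and finitely many functionals with representers
in $\Gbar$. The chain rule then gives representers $\Xi_\ell\in\Gbar$, and so
$\phi\in\Gbar$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:decomp}}

(a) We have $Y=Y(0)+\sum_t\ind\{T=t\}\{Y(1)-Y(0)\}\,t(Z)$ and
$D=\sum_t\ind\{T=t\}\,t(Z)$. By independence,
\[
\Cov(Y,Z_\ell)=\sum_t\theta_t\LATE_t\Cov(t(Z),Z_\ell),\qquad
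\gamma_\ell=\sum_t\theta_t\Cov(t(Z),Z_\ell).
\]
Division gives the formula. Under the dependence condition each
$\Cov(t(Z),Z_\ell)$ is nonnegative, because $t$ is nondecreasing and therefore
\[
\E[t(1,Z_{-\ell})\mid Z_\ell=1]\ge\E[t(0,Z_{-\ell})\mid Z_\ell=1]
\ge\E[t(0,Z_{-\ell})\mid Z_\ell=0].
\]

(b) Moment $\ell$ equals $\gamma_\ell(\Wald_\ell-b)$. The GMM criterion is thus a
strictly convex quadratic in $b$, with first-order condition
$\sum_\ell[W\gamma]_\ell\,\gamma_\ell(\Wald_\ell-b)=0$. Solve for $b$. The same
algebra applies in the sample once the weighting matrix is positive definite and
no $\gamma_\ell(\hat P_n)$ is zero. By the law of large numbers this event has
probability tending to one, and continuity of the formula gives
consistency.\qed

\subsection{Proof of Lemma~\ref{lem:chart}}

Choose a basis $h_1,\dots,h_J$ of $I$, represent each $h_j$ as
in~\eqref{eq:tangent}, and stack the directions into $J$-vectors $a^Z$,
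$a^\Theta$, $a^F_{t,d}$. For $x\in\mathbb R^J$, multiply $\mu$, $\theta$, and
$f_{t,d}$ by $e^{x'a^Z}$, $e^{x'a^\Theta}$, and $e^{x'a^F_{t,d}}$, and
renormalize each. Keep $Z$ independent of the latent variables, and keep the
copula of $(Y(0),Y(1))$ within each type. Call the resulting law $P_x$.

The directions are bounded and centered, so each normalizing constant is
$1+O(|x|^2)$. The density $\mu_z\theta_tf_{t,t(z)}(y)$ of $(Z,T,Y)$ is therefore
multiplied by $1+x'(a^Z+a^\Theta+a^F_{T,D})+O(|x|^2)$, uniformly. Conditioning
on the observation gives, again uniformly,
\[
dP_x/dP_0=1+\textstyle\sum_jx_jh_j+O(|x|^2).
\]
The conditions on $\gamma$ and $\Var(Z)$ are open, so $P_x$ is in the model for
small $x$. For $h=\sum_jx_jh_j$, set $P_{n,h}=P_{x/\sqrt n}$, or $P_0$ if that
law is outside the model. If $h_n\to h$ in $I$, the coordinates converge, so
$\sqrt n\{(dP_{n,h_n}/dP_0)^{1/2}-1\}\to h/2$ uniformly. This gives
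both~\eqref{eq:qmd} and the bound on second moments.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Let $Q$ be $P_n$ in (a) and $\hat P_n$ in (b). Since
$\Wald_\ell(Q)-\Wald_\ell(P_0)=\Cov_Q(\varepsilon_\ell,\zeta_\ell)/\gamma_\ell(Q)$,
\begin{equation}\label{eq:exact}
\begin{aligned}
\beta(Q)-\beta(P_0)
={}&\sum_\ell\frac{\omega_\ell(Q)}{\gamma_\ell(Q)}
\bigl\{\gamma_\ell(P_0)\,\E_Q\phi_\ell-\E_Q\varepsilon_\ell\,\E_Q\zeta_\ell\bigr\}\\
&+\sum_\ell\Wald_\ell(P_0)\{\omega_\ell(Q)-\omega_\ell(P_0)\}.
\end{aligned}
\end{equation}
We have $\omega_\ell(Q)\to\omega_\ell(P_0)$ by hypothesis, and
$\gamma_\ell(Q)\to\gamma_\ell(P_0)>0$ because $D$ and $Z$ are bounded; in (b)
both limits are in probability. Let $f$ be any of $\phi_\ell$,
$\varepsilon_\ell$, $\zeta_\ell$. Then $\E_0f=0$, and $|f|$ is at most a constant
times $1+|Y|$.

(a) Write
\[
\sqrt n\,\E_{P_n}f=\int\sqrt n(\sqrt{p_n}-\sqrt{p_0})\cdot f(\sqrt{p_n}+\sqrt{p_0}).
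\]
The first factor converges in $L^2$ to $\frac12h\sqrt{p_0}$. The second is
bounded in $L^2$ and converges in $L^2$ to $2f\sqrt{p_0}$ on each set
$\{|Y|\le M\}$, so it converges weakly. Hence $\sqrt n\,\E_{P_n}f\to\ip fh$.
Insert this and~\eqref{eq:omega-diff} in~\eqref{eq:exact}; the product
$\E_Q\varepsilon_\ell\,\E_Q\zeta_\ell$ is $O(1/n)$.

(b) Chebyshev's inequality gives $\E_{\hat P_n}f=O_{P_0}(n^{-1/2})$. Insert this
and~\eqref{eq:vonmises} in~\eqref{eq:exact}.\qed

\subsection{Proof of Lemma~\ref{lem:affinity}}

Subtracting two instances of~\eqref{eq:qmd} gives
$n\norm{\sqrt{p_n}-\sqrt{q_n}}_2^2\to\frac14\norm{h-g}^2$, so
\[
\int u_nv_n=\Bigl(\int\sqrt{p_nq_n}\Bigr)^n
=\bigl(1-\tfrac12\norm{\sqrt{p_n}-\sqrt{q_n}}_2^2\bigr)^n\to e^{-\norm{h-g}^2/8}.
\]
The second claim follows from $\norm{u_n-v_n}_2^2=2-2\int u_nv_n$ and
$1-e^{-x}\le x$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}

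On the left of~\eqref{eq:identity}, the product $u_ku_{k+1}$ has coefficient
$(S-b_k)-(S-b_{k+1})$, which proves the identity. Integrate it and apply
Cauchy--Schwarz to each term on the left, using $\norm{(S-b_k)u_k}_2\le r$. For
$k=0$ and $k=m$ the other factor has norm one.\qed

\subsection{Proof of Lemma~\ref{lem:limit}}

Take a bounded $g\in L^2_0$; when $h\in\G$, simply take $g=h$. For large $n$ let
$dQ_n=(1+g/\sqrt n)\,dP_0$. This auxiliary law need not be in the LATE model.
It has score $g$, and the likelihood ratio $\Lambda_n=dQ_n^n/dP_0^n$ satisfies
\[
\E_0\Lambda_n^2=(1+\norm g^2/n)^n\le e^{\norm g^2}.
\]
Put $S_n=n^{-1/2}\sum_i\psi(O_i)$, fix $s\in\mathbb R$, and let $u_n,v_n$ be as
in Lemma~\ref{lem:affinity}. Replace first $P_n$ by $Q_n$ and then $X_n$ by
$S_n$, and apply Cauchy--Schwarz to each error:
\begin{align*}
\bigl|\E_{P_n}e^{isX_n}-\E_{Q_n}e^{isS_n}\bigr|
&\le\int|u_n^2-v_n^2|+\E_0\bigl[\Lambda_n|e^{isX_n}-e^{isS_n}|\bigr]\\
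&\le2\norm{u_n-v_n}_2+e^{\norm g^2/2}\bigl(\E_0|e^{is(X_n-S_n)}-1|^2\bigr)^{1/2}\\
&\le\norm{h-g}+o(1).
\end{align*}
The last line uses Lemma~\ref{lem:affinity} and bounded convergence. Since
$\E_0\psi=\E_0g=0$, Taylor expansion with dominated convergence gives
\begin{align*}
\E_{Q_n}e^{isS_n}
&=\Bigl(\E_0\bigl[(1+g/\sqrt n)\,e^{is\psi/\sqrt n}\bigr]\Bigr)^n\\
&=\Bigl(1+\frac{is\ip\psi g-s^2\norm\psi^2/2+o(1)}{n}\Bigr)^n
\to e^{is\ip\psi g-s^2\norm\psi^2/2}.
\end{align*}
Bounded functions are dense in $L^2_0$. Letting $g\to h$ shows that
$\E_{P_n}e^{isX_n}\to e^{is\ip\psi h-s^2\norm\psi^2/2}$ for every $s$. By L\'evy's
theorem, pointwise convergence to the characteristic function of a law implies
weak convergence to that law.\qed

\subsection{Proof of Proposition~\ref{prop:main}}

\emph{(i) Lower bound.} We may assume $\kappa\equiv\norm{\Pi_I\phi}>0$. Let
$h=\Pi_I\phi/\kappa$, so that $\norm h=1$ and $\ip\phi h=\kappa$. Fix $m\ge1$,
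and put $\delta=2C/m$ and $h_k=(k\delta-C)h\in I_C$ for $k=0,\dots,m$. Apply
Lemma~\ref{lem:chain} with
\[
Q_k=P_{n,h_k}^n,\qquad b_k=\sqrt n\,\beta(P_{n,h_k}),\qquad
S=\sqrt n\,\tilde\beta_n,\qquad r_n^2=\sup_{g\in I_C}R_n(\tilde\beta_n,g);
\]
its inequality is trivial if $r_n=\infty$. As $n\to\infty$,
Lemmas~\ref{lem:linear}(a) and~\ref{lem:affinity} give
\[
b_{k+1}-b_k\to\delta\kappa,\qquad \int u_ku_{k+1}\to e^{-\delta^2/8},\qquad
\lim_n\norm{u_{k+1}-u_{k-1}}_2\le\delta .
\]
Therefore
\[
\liminf_nr_n\ \ge\ \frac{m\delta\kappa\,e^{-\delta^2/8}}{2+m\delta}
=\frac{C}{C+1}\,\kappa\,e^{-\delta^2/8}.
\]
Letting $m\to\infty$ proves~\eqref{eq:finiteC}.

Now let $\phi\in\Gbar$. By Lemma~\ref{lem:linear}(a), $\phi$ is the element of
$\Gbar$ that represents the derivative of $\beta$ on $\G$, which is the
definition of the efficient influence function. If $I$ is spanned by $g\in\G$,
then $\norm{\phi-\Pi_I\phi}\le\norm{\phi-g}$, and this can be made arbitrarily
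small. Thus $\sup_I\norm{\Pi_I\phi}^2=V$, and~\eqref{eq:lam} follows
from~\eqref{eq:finiteC}.

\emph{(ii) Attainment.} By Lemmas~\ref{lem:linear}(b) and~\ref{lem:limit},
$\sqrt n\{\hat\beta-\beta(P_0)\}\Rightarrow N(\ip\phi h,V)$ under $P_n^n$.
Subtracting the limit in Lemma~\ref{lem:linear}(a) gives~\eqref{eq:normal}.

Under the additional hypotheses, \eqref{eq:normal} applies to $P_n=P_{n,h_n}$
for any convergent sequence $h_n$ in $I_C$. Hence
$U_{n,h_n}\Rightarrow V\chi^2_1$, and Assumption~\ref{ass:ui} turns this into
convergence of means: $R_n(\hat\beta,h_n)\to V$. If the convergence to $V$ were
not uniform on the compact set $I_C$, there would be a subsequence of indices
and points $h_n\to h$ in $I_C$ along which the risk stays bounded away from $V$.
Setting $h_n=h$ at the other indices gives a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:gmm}}

By Proposition~\ref{prop:decomp}(b), Lemma~\ref{lem:linear}(b) applies to
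$\hat\beta_W$ with the weights $\lambda$. Combining it with
Lemma~\ref{lem:limit}, and with Lemma~\ref{lem:linear}(a) for the target, gives
under $P_{n,h}^n$
\[
\sqrt n\{\hat\beta_W-\beta(P_{n,h})\}-\sqrt n\{\beta_W(P_0)-\beta(P_0)\}
\Rightarrow N\bigl(\ip{\phi^W-\phi}{h},\norm{\phi^W}^2\bigr).
\]
The first term has a limit law exactly when $\beta_W(P_0)=\beta(P_0)$. That law
is the same for all $h\in\G$ exactly when $\ip{\phi^W-\phi}{h}=0$ on $\G$, or
equivalently on $\Gbar$.\qed

\end{document}
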